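\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\coemi}{\textsc{Coemi}\xspace}
\newcommand{\coebl}{\textsc{Coebl}\xspace}
\newcommand{\ucb}{\textsc{Ucb}\xspace}
\newcommand{\exptr}{\textsc{Exp3}\xspace}
\newcommand{\Diag}{\textsc{Diagonal}\xspace}
\newcommand{\BigNum}{\textsc{BiggerNumber}\xspace}

\title{Catching Up via Competitive Co-Evolution: Optimal Nash Regret\\ for Symmetric Matrix Games with More Actions than Rounds}
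\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Competitive co-evolution is intended for games with far more strategies than a player can try. However, the known worst-case bounds on Nash regret in unstructured matrix games with $m$ actions and bandit feedback are trivial until the horizon $T$ exceeds $m$.

We determine the minimax Nash regret of symmetric zero-sum games throughout the missing range $2\le T\le m$. Up to absolute constants, it is
\[
T\Big/\log\Big(2+\frac{\log T}{\log(2m/T)}\Big).
\]
Hence a newcomer facing an opponent who knows the game can reduce its average loss to any fixed $\eps$ while trying only a polynomially small fraction of the actions. The number of rounds needed is $m^{1-2^{-\Theta(1/\eps)}}$. The same rate holds for arbitrary zero-sum games in which the players alternate sides.

The upper bound is attained by Co-Evolution with Mutation and Imitation (\coemi), a population-based algorithm that keeps no payoff matrix. Head-to-head against any learner that cannot tell unplayed actions apart, its regret is $O(T/\log\log T)$ in every symmetric game, whatever the number of actions. In transitive games such as \Diag and \BigNum, it catches up with any opponent in $\tilde O(\sqrt m)$ rounds, which is optimal for \BigNum.
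\end{abstract}

\section{Introduction}

\subsection{Two-Player Zero-Sum Games}

The minimax theorem \citep{vn28} gives every payoff matrix $A\in[-1,1]^{m\times m}$ a value
\[
V_A^*:=\max_{x\in\Delta_m}\min_{y\in\Delta_m}x^TAy,
\]
which the row player can secure if it knows $A$. In a matrix game with bandit feedback, it does not know $A$. It plays $T$ rounds, and after each one it sees the opponent's action and its own noisy payoff. Its expected shortfall from $TV_A^*$ is the Nash regret.

Optimistic algorithms have Nash regret $\tilde O(m\sqrt T)$ \citep{olo21,lin25}, and adversarial bandit algorithms achieve $O(\sqrt{mT})$ \citep{ab09}. Neither bound says anything when $T\le m$. For general games this cannot be helped: if one unknown row pays $1$ and all others pay $0$, then finding that row takes $\Omega(m)$ rounds.

\subsection{Competitive Co-evolution}

Co-evolutionary algorithms typically search over bit strings, so that $m=2^n$ and $T\ll m$. \citet{lin25} began the regret analysis of such algorithms with \coebl, a randomised form of optimism. He let it play against other learners on \Diag \citep{ll24} and \BigNum \citep{zs24}, and identified exponentially large games as a limitation of all the algorithms tested.

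His benchmarks are symmetric, meaning that $A=-A^T$. They were chosen to make the matches fair, and none of the algorithms uses the symmetry. But in a symmetric game, a player who uses a strong action also hands it to the other side. It is not clear that this helps when $T\ll m$. A player who only copies can be kept one step behind, and a player who only searches needs $\Omega(m)$ rounds. Finding an equilibrium is also out of reach, since an action that beats all others, planted in a zero matrix, takes $\Omega(m)$ queries to locate.

This leaves two questions. Can a newcomer stop losing to an informed opponent long before it has tried every action? Is there an algorithm that no other learner beats by a linear margin, however large the game?

\subsection{Contributions}

We answer both questions positively, with no assumption on the game other than symmetry and bounded payoffs. For $M\ge T\ge2$, and with logarithms to base two, let
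\begin{equation}\label{eq:Lambda}
\Lambda(M,T):=\log\Big(2+\frac{\log T}{\log(2M/T)}\Big).
\end{equation}
Our main result, Theorem~\ref{thm:main}, is that the minimax Nash regret of symmetric games is $\Theta(T/\Lambda(m,T))$ for all $2\le T\le m$. To our knowledge, it is the first non-trivial guarantee in this range for games without further structure. It extends to all zero-sum games played with alternating sides (Corollary~\ref{cor:sides}).

Theorem~\ref{thm:h2h} shows that $m$ can be replaced by the number of strategies that the opponent has sampled. For a match between two learners, this gives regret $O(T/\log\log T)$ with no dependence on the game. Theorem~\ref{thm:trans} shows that $\tilde O(\sqrt m)$ rounds suffice in transitive games. Proposition~\ref{prop:nec} shows that this is optimal and that both random mutation and imitation are necessary. All upper bounds are for the same algorithm.

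\subsection{Related Works}

\subsubsection{Regret Analysis of Bandit Learning in Matrix Games}

The setting is due to \citet{olo21}. Recent work concentrates on a fixed game as $T\to\infty$. \citet{mjr25} obtained polylogarithmic Nash regret for $2\times2$ games with bandit feedback, and \citet{ito26} obtained logarithmic regret against the pure maximin value. \citet{zhang26} proved a bound $C(A)\log^2T$ for every matrix game. The constants depend on the matrix and its size, so these results give no worst-case guarantee for $T\le m$.

\subsubsection{Imitation and Co-evolutionary Algorithms}

The closest earlier work is by \citet{fkt10}, who showed that imitation can protect an uninformed player in a symmetric game. Their copycat strategy has regret $O(m\sqrt T)$ without seeing any payoffs, and \citet{ac25} extended it to Markov games. This bound becomes non-trivial at $T\approx m^2$. \citet{dos12} characterised the games in which copying a more successful opponent is unbeatable. Archives of past opponents are a standard co-evolutionary heuristic \citep{rb97}. Runtime analyses of competitive co-evolution handle exponentially large games, but only for structured payoff functions \citep{lehre22,ll24,bl24}.

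\subsubsection{Related Techniques}

We use Hedge \citep{fs97} with explicit exploration \citep{auer02}. It is restarted on dyadic blocks, as in adaptive regret \citep{dgs15}, and runs on sampled pools of experts, as in memory-bounded prediction \citep{pz23}. Lemma~\ref{lem:mut} combines sparse approximation of mixed strategies \citep{alt94,ly94} with an $\eps$-net argument \citep{hw87}. Sampling plays a similar role for smooth equilibria \citep{dghs24}. The square-root gain from following random sampling with step-by-step improvement goes back to \citet{aldous83}. Adversaries that traverse a tree and play along the current root-to-leaf path appear in lower bounds for swap regret \citep{ddfg24,pr24}. The new ingredients here are the disjointness argument across time scales (Lemma~\ref{lem:imit}) and a game showing that this argument is tight.

\section{Preliminaries}

\subsection{Notations}

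We write $[m]=\{1,\dots,m\}$ and let $\Delta_m$ be the set of distributions on $[m]$. An action is identified with its point mass, and $A(x,y):=x^TAy$. We use $\log$ for the binary logarithm, $\ln$ for the natural one, and $L:=\log T$. Constants in $O$, $\Omega$ and $\Theta$ are absolute, and $\tilde O$ also hides logarithmic factors. A random variable $\eta$ is $1$-sub-Gaussian if $\E e^{s\eta}\le e^{s^2/2}$ for all real $s$.

\subsection{Symmetric Zero-Sum Games and Nash Regret}

\begin{definition}
A zero-sum game is \emph{symmetric} if $A=-A^T$. In that case $A(y,y)=0$ for all $y\in\Delta_m$, and $V_A^*=0$.
\end{definition}

In round $t$ the learner chooses $i_t\in[m]$ and the opponent simultaneously chooses $j_t\in[m]$. The learner then observes $j_t$ and $r_t=A_{i_tj_t}+\eta_t$, where $\eta_t$ is noise. The opponent may know $A$, the history and the learner's internal state. It does not see the coins used to draw $i_t$.

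\begin{definition}[Nash Regret \citep{olo21}]
The Nash regret of an algorithm in the game $A$ against a given opponent is $TV_A^*-\E\sum_{t=1}^Tr_t$.
\end{definition}

\section{Co-evolutionary Bandit Learning with Imitation}

\subsection{Learning in Large Games and \coemi}

\coemi draws new actions from a distribution $\mu$, which is uniform on $[m]$ unless stated otherwise. On bit strings this is mutation with rate $1/2$. Its only parameter is a trial rate $\gamma\le1/(2L)$, which is a power of $1/2$. By default, $\gamma$ is the largest power of $1/2$ not exceeding $1/(2L^2)$.

Let $h:=\gamma^{-5}$. The set $\cT$ of \emph{scales} consists of the powers of two in $[h,T]$, and $\bar\tau$ is the largest one. If $h>T$, the algorithm plays fresh draws from $\mu$ and our upper bounds are trivial. We therefore assume $h\le T$, which implies $L\ge5$, $\gamma\le1/10$ and $|\cT|\le L$.

For $\tau\le T$, let $\cI_\tau$ be the partition of $[T]$ into consecutive \emph{$\tau$-blocks} of length $\tau$, of which the last may be shorter. There are at most $2T/\tau$ of them. Algorithm~\ref{alg:coemi} keeps one population for the current block of each scale. It imitates a sequence of actions $a_t$, where $a_t$ is revealed before round $t+1$. In symmetric games we always take $a_t=j_t$.

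\begin{algorithm}[ht]
\caption{\coemi for matrix games}\label{alg:coemi}
\begin{algorithmic}[1]
\FOR{round $t=1,\dots,T$}
\FOR{each scale $\tau\in\cT$, in decreasing order}
\IF{a $\tau$-block $I$ starts at $t$}
\STATE \textbf{Mutation:} let $P_I$ consist of $\tau/h$ independent draws from $\mu$, called \emph{mutants}.
\STATE \textbf{Imitation:} for each scale $\sigma>\tau$, add to $P_I$ every action that has occurred as $a_s$ in at least $h\sigma/\tau$ rounds $s<t$ of the current $\sigma$-block.
\STATE The \emph{members} at scale $\tau$ are the actions in $P_I$ and, if $\tau<\bar\tau$, an \emph{elder}, which in each round $s$ plays $x_s^{2\tau}$. Give every member $e$ fitness $F(e):=0$.
\ENDIF
\STATE \textbf{Selection:} let $x_t^\tau$ be the mixture of these members with weights proportional to $\exp(\gamma F(e))$.
\ENDFOR
\STATE With probability $\gamma|\cT|$, hold a \emph{trial}: pick a uniform scale and a uniform member at that scale, draw $i_t$ from that member, and add $r_t$ to its fitness. Otherwise draw $i_t$ from $x_t^h$.
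\ENDFOR
\end{algorithmic}
\end{algorithm}

Each larger scale contributes at most $\tau/h$ imitated actions, so a $\tau$-block has at most $2L\tau/h$ members. With sum trees for the weights and sorted tables for the counts, a round takes $O(\log^2T)$ amortised operations on numbers and actions. The algorithm depends on $m$ only through the draws from $\mu$.

\subsection{Regret Analysis of \coemi}

We make the following assumption throughout.
\begin{quote}
(A): $A\in[-1,1]^{m\times m}$, and the $\eta_t$ are i.i.d.\ $1$-sub-Gaussian, each drawn independently after the actions of its round.
\end{quote}

A \emph{cover} of length $M$ is a list $U=(u_1,\dots,u_M)$ of actions that contains every $j_t$ and every $a_t$, and is of one of two kinds:
\begin{itemize}
\item[(F)] $U$ is fixed, and $\mu$ is the law of a uniformly chosen entry;
\item[(R)] the entries are i.i.d.\ from $\mu$, and each mutant is the entry at its own predetermined position.
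\end{itemize}
For the main result, $U$ simply lists $[m]$. For a block $I$, let $y_I$ be the empirical distribution of $(j_t)_{t\in I}$, and define
\[
v_I:=\max_{p\in P_I}A(p,y_I),\qquad
G_I:=\{a\in U: A(a,y_I)>v_I+2\gamma\},\qquad
X_\tau:=\bigcup_{I\in\cI_\tau}\{t\in I:a_t\in G_I\}.
\]
Thus $G_I$ contains the actions that would have done clearly better than the whole population. We call the rounds in $X_\tau$ \emph{exceptional} at scale $\tau$. The next two lemmas do not require symmetry.

\begin{lemma}[Mutation]\label{lem:mut}
Suppose there is a cover of length $M\le T^2$. With probability at least $1-1/T$, we have $|G_I|\le Mh^2/\tau$ for all $\tau\in\cT$ and $I\in\cI_\tau$.
\end{lemma}

\begin{lemma}[Imitation]\label{lem:imit}
On the event of Lemma~\ref{lem:mut}, any two scales $\sigma>\tau$ satisfy
\[
|X_\sigma\cap X_\tau|\le 2Th^2\Big(\frac{hM}{\sigma\tau}+\frac{M\tau}{\sigma^2}\Big).
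\]
\end{lemma}

\begin{theorem}[Main Result]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for all $2\le T\le m$.
\begin{enumerate}
\item[(i)] In every symmetric game with $m$ actions and against every opponent, \coemi has Nash regret at most $CT/\Lambda(m,T)$.
\item[(ii)] For every algorithm there are a symmetric game with $m$ actions and an opponent for which the Nash regret is at least $cT/\Lambda(m,T)$. This holds for every noise distribution in (A), including zero noise.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch of Proof]
Complete proofs of all results are in the appendix. For (i), selection earns about $v_I$ per round on every block $I$. Since $A(y_I,y_I)=0$, the opponent's own actions earn zero on average against $y_I$. So if the learner loses $\eps$ per round, then an $\Omega(\eps)$ fraction of the rounds is exceptional at \emph{every} scale. For $T=m^{1-\delta}$, consider the scales $m^{1-\delta},m^{1-3\delta},m^{1-7\delta},\dots$ down to $\sqrt m$. There are $d\approx\log(1/\delta)$ of them, and by Lemma~\ref{lem:imit} their exceptional sets are nearly disjoint. Hence $\eps=O(1/d)$.

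For (ii), we hide a tree of depth $d$ among the actions. The opponent visits its leaves in order and plays a mixture along the path to the current leaf. Every action loses $\Omega(1/d)$ against this mixture, except that leaf and the later siblings of the path nodes. The branching factors grow doubly exponentially, at a rate for which these siblings are unlikely to be found while they are useful.
\end{proof}

At $T=m^{1-\delta}$, with $\delta\in(0,1)$ fixed and $m$ large, the optimal regret per round is therefore $\Theta(1/\log(2/\delta))$. Equivalently, for small fixed $\eps$, it first falls below $\eps$ at a horizon
\[
T=m^{1-2^{-\Theta(1/\eps)}}.
\]
At $T=m$, the optimal regret is $\Theta(m/\log\log m)$.

A game that is not symmetric is usually made fair by letting the players exchange sides. The same rate then applies.

\begin{corollary}\label{cor:sides}
Let $2\le T\le m$. Suppose that an arbitrary game $A\in[-1,1]^{m\times m}$ is played for $2T$ rounds, with the learner choosing rows in odd rounds and columns in even rounds. Then the learner's minimax expected total loss is $\Theta(T/\Lambda(m,T))$.
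\end{corollary}

\section{Head-to-Head Play and Benchmark Games}

We now turn to the scenarios that \citet{lin25} studied experimentally.

\subsection{\textsc{Alg}~1-vs-\textsc{Alg}~2}

A real opponent also has to find its strategies. We consider one that has had a head start, and one that starts level with the learner.

\begin{definition}
An opponent has \emph{budget} $B$ if it receives $B$ independent draws from $\mu$ before play, and only ever plays one of these or an action already played by either side. It may know $A$. An opponent is \emph{unbiased} if it observes only the history $(i_s,j_s,r_s)_{s<t}$ and, given this history, assigns equal probability to all actions that neither side has played.
\end{definition}

With symmetric tie-breaking, \exptr, \textsc{Exp3-IX}, \ucb and \coebl are unbiased. So is every algorithm that observes only the history and is invariant under relabelling the actions, even one designed for the game at hand.

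\begin{theorem}\label{thm:h2h}
Consider any symmetric game, with any number of actions.
\begin{enumerate}
\item[(i)] For every $\mu$ and $2\le T\le B$, \coemi has Nash regret $O(T/\Lambda(B,T))$ against every opponent with budget $B$. For large $B$ and $T\le B/(2\ln B)$, this worst-case rate is optimal.
\item[(ii)] For uniform $\mu$ and every $T\ge2$, \coemi has Nash regret $O(T/\log(2+\log T))$ against every unbiased opponent.
\end{enumerate}
\end{theorem}

By (i), catching up is polynomially cheaper than building a lead by random search. An opponent that has examined $B$ strategies is held to an average gain of $\eps$ within $B^{1-2^{-O(1/\eps)}}$ rounds, and the learner need not know $B$.

\subsection{\Diag and \BigNum Games}

A symmetric game is \emph{transitive} if its actions admit a linear order such that $i\succ i'$ implies $A_{ij}\ge A_{i'j}$ for all $j$. The learner does not know the order. Examples are \BigNum, where $A_{ij}=\operatorname{sign}(i-j)$, and the version of \Diag used by \citet{lin25}, where the bit string with more ones wins.

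\begin{theorem}\label{thm:trans}
In every transitive game and against every opponent, \coemi with any admissible $\gamma$ has Nash regret at most $12L\gamma T+8Lh^2m/T$. In particular, for $\eps\in(0,1]$ and a suitable $\gamma$, the regret is at most $\eps T$ whenever $T\ge C\sqrt m\,(L/\eps)^6$, where $C$ is an absolute constant.
\end{theorem}

The square root is optimal, and neither source of new actions can be dropped.

\begin{proposition}\label{prop:nec}
Let $T\le m/2$. For each algorithm below, there are a relabelling of \BigNum and an opponent that force the stated Nash regret.
\begin{enumerate}
\item[(i)] Any algorithm: at least $T(1-2T^2/m)$.
\item[(ii)] Any algorithm that, given the history, assigns equal probability to all actions that it has not itself played: at least $T(1-T/m)$.
\item[(iii)] Any algorithm that plays only the opponent's past actions and actions from a fixed set of size at most $m/2$: exactly $T$.
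\end{enumerate}
\end{proposition}

Part (ii) covers \exptr, \textsc{Exp3-IX}, \ucb and \coebl, since none of them links a column to the row of the same name. On \BigNum with $n$ bits, they need $\Omega(2^n)$ rounds to catch up, while \coemi needs $2^{n/2}\mathrm{poly}(n)$. Part (iii) shows that this gain is lost if the random mutants are replaced by a fixed list.

\section{Conclusion and Discussion}

We have determined, up to constants, how much an informed opponent can win in a symmetric game with more actions than rounds. The optimal rate is attained by an evolutionary algorithm in which each operator has its own role. Mutation leaves few actions that are better than the population. Imitation acquires those on which the opponent relies. Selection turns the resulting populations into payoff.

The results have limitations. The logarithmic factors in $h$ are large, so the bounds are asymptotic and we make no empirical claims. They concern regret only, and the learner's strategy need not approach an equilibrium. The budget model describes random search and does not cover an opponent that has used local search before play. Finally, we have not proved that the rate in Theorem~\ref{thm:h2h}(ii) is optimal, because our lower bounds use an opponent with a head start. Settling that rate, and extending the analysis to local mutation operators, are natural next steps.

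\appendix
\section{Appendix}

\subsection{Summary of Regret Bounds}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Reference & Nash regret & Rounds to reach $\eps$ per round\\
\midrule
\ucb, \coebl & \citet{olo21,lin25} & $\tilde O(m\sqrt T)$ & $\tilde O(m^2/\eps^2)$\\
Copycat & \citet{fkt10} & $O(m\sqrt T)$ & $O(m^2/\eps^2)$\\
\textsc{Inf} & \citet{ab09} & $O(\sqrt{mT})$ & $O(m/\eps^2)$\\
\coemi & Theorem~\ref{thm:main}(i), $T\le m$ & $O(T/\Lambda(m,T))$ & $m^{1-2^{-O(1/\eps)}}$\\
Lower bound & Theorem~\ref{thm:main}(ii), $T\le m$ & $\Omega(T/\Lambda(m,T))$ & $m^{1-2^{-\Omega(1/\eps)}}$\\
\bottomrule
\end{tabular}
\caption{Worst-case bounds for symmetric games. The last column is for small fixed $\eps$ and large $m$.}
\end{table}

\subsection{Technical Lemmas}

For a member $e$ of a $\tau$-block $I$, let $g_t(e)\in[-1,1]$ be the expected payoff of its round-$t$ strategy against $j_t$. Define
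\[
D_I:=\max_e\sum_{t\in I}\big(g_t(e)-A(x_t^\tau,j_t)\big).
\]

\begin{lemma}[Selection]\label{lem:sel}
For every $\tau\in\cT$, we have $\E\sum_{I\in\cI_\tau}D_I\le10\gamma T$ and
\begin{equation}\label{eq:sel}
\E\sum_{t=1}^Tr_t\ \ge\ \E\sum_{I\in\cI_\tau}|I|\,v_I-12L\gamma T.
\end{equation}
\end{lemma}

\begin{proof}
Fix a $\tau$-block $I$, and condition on the past and on its population. Let $\nu$ be the number of members. In each round, each member is tried with probability $q=\gamma/\nu$. Write $\E_t$ for expectation given everything up to and including the choice of $j_t$.

Let $|s|\le1/2$, and let $r$ be a reward with mean $b\in[-1,1]$. The number $w=sb+s^2/2$ satisfies $|w|\le5|s|/4\le1$, so
\[
\E e^{sr}\le e^w\le1+w+\tfrac34w^2\le1+sb+2s^2.
\]
Hence the increment $Z_t(e)$ of $F(e)$ in round $t$ satisfies
\begin{equation}\label{eq:mgf}
\E_t\exp(\pm\gamma Z_t(e))\le1+q\big(\pm\gamma g_t(e)+2\gamma^2\big).
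\end{equation}

Let $W=\sum_e\exp(\gamma F(e))$. By \eqref{eq:mgf} with the plus sign and Jensen's inequality, the conditional expected increase of $\ln W$ in round $t$ is at most $q(\gamma A(x_t^\tau,j_t)+2\gamma^2)$. At the end of the block, therefore,
\[
\gamma\,\E\max_eF(e)\le\ln\nu+q\gamma\,\E\sum_{t\in I}A(x_t^\tau,j_t)+2q\gamma^2\tau.
\]
Iterating \eqref{eq:mgf} with the minus sign gives $\E\exp\big(q\gamma\sum_{t\in I}g_t(e)-\gamma F(e)\big)\le\exp(2q\gamma^2\tau)$ for each $e$. Summing over $e$ and using Jensen's inequality again,
\[
\gamma\,\E\max_e\Big(q\sum_{t\in I}g_t(e)-F(e)\Big)\le\ln\nu+2q\gamma^2\tau.
\]
Add these two inequalities and divide by $q\gamma$. Since $\nu\le2L\tau/h\le T$ and $2L\gamma\le1$,
\[
\E D_I\le\frac{2\nu\ln\nu}{\gamma^2}+4\gamma\tau\le4L^2\gamma^3\tau+4\gamma\tau\le5\gamma\tau.
\]
Summing over at most $2T/\tau$ blocks proves the first claim.

Now put $Y_\tau=\E\sum_{t=1}^TA(x_t^\tau,j_t)$. Comparing with the elder gives $Y_\sigma\ge Y_{2\sigma}-10\gamma T$ for all scales $\sigma<\bar\tau$. Comparing with the population gives $Y_\tau\ge\E\sum_{I\in\cI_\tau}|I|v_I-10\gamma T$. A trial has probability at most $L\gamma$, so
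\begin{equation}\label{eq:trial}
\E\sum_{t=1}^Tr_t\ge Y_h-2L\gamma T.
\end{equation}
Chaining these inequalities over at most $L$ scales proves \eqref{eq:sel}.
\end{proof}

\paragraph{The tree game.}
Take an ordered rooted tree whose leaves all have depth $d\ge1$. Its nodes are actions, ordered by depth-first preorder. Any further actions are \emph{dummies}. They come after all nodes and have no parent and no ancestors. Throughout, ``ancestor'' means proper ancestor. Let $b=1/(6d)$. For actions $u<v$, define
\[
A(v,u):=\begin{cases}
1&\text{if the parent of $v$ is an ancestor of $u$},\\
b&\text{otherwise, if $u$ is an internal node},\\
-b&\text{otherwise, if $u$ is a leaf},\\
0&\text{if $u$ is a dummy},
\end{cases}
\]
and complete $A$ by $A=-A^T$.

The \emph{path} of a leaf $z$ consists of $z$ and its $d$ ancestors. Let $y^z$ put mass $3/4$ on $z$ and $1/(4d)$ on each ancestor. A node $v$ is \emph{live at $z$} if $v\ge z$ and its parent is an ancestor of $z$.

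\begin{lemma}\label{lem:tree}
Let $z$ be a leaf, and let $v$ be an action that is not live at $z$. Then $A(v,y^z)\le-1/(12d)$. If also $v>z$, then $v$ has the same payoff as a dummy against each node on the path of $z$.
\end{lemma}

\begin{proof}
Suppose first that $v>z$. Then $v$ has no parent among the ancestors of $z$, and hence none among the ancestors of any path node. So $v$ earns $b$ against each ancestor of $z$ and $-b$ against $z$, exactly as a dummy does. Thus $A(v,y^z)=b/4-3b/4=-b/2=-1/(12d)$.

For the remaining cases, note that every node earns exactly $b$ against each of its ancestors. If $v$ is an ancestor of $z$, it therefore earns $-b$ against $z$ and at most $b$ against the other path nodes. Again $A(v,y^z)\le-b/2$.

Finally, suppose that $v<z$ is not an ancestor of $z$. Subtrees are intervals of the order, so any path node $u<v$ is an ancestor of $v$, and $A(v,u)=b$. For a path node $u>v$, we have $A(v,u)=-A(u,v)\le b$. Let $w$ be the path node whose parent is the lowest common ancestor of $v$ and $z$. Then $w>v$ and $A(v,w)=-1$. Since $w$ has mass at least $1/(4d)$, we get $A(v,y^z)\le b-1/(4d)=-1/(12d)$.
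\end{proof}

\subsection{Omitted Proofs}

\subsubsection{The Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:mut}]
Let $s=\lceil2\gamma^{-2}\ln(4M)\rceil$. Call a distribution \emph{sparse} if it is the empirical distribution of $s$ entries of $U$, with repetition allowed. There are at most $M^s$ sparse distributions.

Let $y$ be supported on $U$, and let $\hat y$ be the empirical distribution of $s$ independent samples from $y$. By Hoeffding's inequality, each $a\in U$ has $|A(a,\hat y)-A(a,y)|>\gamma$ with probability at most $2e^{-s\gamma^2/2}\le1/(2M)$. Hence some sparse $\hat y$ satisfies
\begin{equation}\label{eq:sparse}
|A(a,\hat y)-A(a,y)|\le\gamma\qquad\text{for all }a\in U.
\end{equation}

Fix a $\tau$-block $I$, which has $K=\tau/h$ mutants. Say that $I$ \emph{fails} if, for some sparse $\hat y$, more than $Mh/K$ entries of $U$ earn strictly more against $\hat y$ than every mutant of $I$. This event depends only on $U$ and on the positions of these mutants.

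In case (F), the positions are independent and uniform. In case (R), the entries are exchangeable, so the probability of failure is the same for every set of $K$ positions. We may therefore take this set to be uniform and independent of $U$, and condition on $U$.

In either case, failure for a given $\hat y$ implies that the mutants miss the $\lceil Mh/K\rceil$ best positions against $\hat y$, with ties broken by index. This has probability at most $e^{-h}$. Since $M\le T^2$ and $L\ge5$, we have $\ln(4M)\le2L$ and $s\le5L\gamma^{-2}$. Thus
\[
s\ln M+2\ln T\le12L^2\gamma^{-2}\le3\gamma^{-4}\le h,
\]
and $I$ fails with probability at most $M^se^{-h}\le T^{-2}$. There are at most $4T/h\le T$ blocks in total, so with probability at least $1-1/T$ none fails.

On this event, apply \eqref{eq:sparse} to $y=y_I$. For $a\in G_I$ and every mutant $p$ of $I$, we get $A(a,\hat y)>v_I+\gamma\ge A(p,\hat y)$. Hence $|G_I|\le Mh/K=Mh^2/\tau$. The event covers all sparse distributions at once, so $y_I$ may depend on the mutants in any way.
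\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:imit}]
Fix a $\sigma$-block $I$ and an action $a\in G_I$. Once $a$ has occurred as $a_t$ in $h\sigma/\tau$ rounds of $I$, it belongs to $P_J$ for every $\tau$-block $J\subseteq I$ that starts later. By definition, $P_J$ and $G_J$ are disjoint. So at most $h\sigma/\tau+\tau$ rounds $t\in I\cap X_\tau$ have $a_t=a$. Multiply this by $|G_I|\le Mh^2/\sigma$ and by the number of $\sigma$-blocks, which is at most $2T/\sigma$.
\end{proof}

The following proposition holds for any payoff matrix and any sequence $a_t$. Let $\bar a_I$ be the empirical distribution of $(a_t)_{t\in I}$.

\begin{proposition}\label{prop:gen}
Suppose there is a cover of length $M\ge T\ge2$, and let $\gamma$ have its default value. There are an absolute constant $C$ and a non-empty set $\cS\subseteq[T]$, depending only on $M$ and $T$, such that
\[
\E\sum_{t=1}^Tr_t\ \ge\ \frac1{|\cS|}\sum_{\tau\in\cS}\E\sum_{I\in\cI_\tau}|I|\,A(\bar a_I,y_I)-\frac{CT}{\Lambda(M,T)}.
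\]
In particular, if $A$ is symmetric and $a_t=j_t$, the Nash regret is at most $CT/\Lambda(M,T)$.
\end{proposition}

\begin{proof}
Write $\rho=L/\log(2M/T)\le L$ and $\Lambda=\Lambda(M,T)=\log(2+\rho)$. If $\Lambda\le C/2$, the claim holds trivially with $\cS=\{1\}$. We may therefore assume that $\rho$ exceeds a large absolute constant. Then $T$ is large, $h\le T$ and $M\le T^2$.

\emph{Choice of scales.} Let $\bar M$ be the power of two in $[M,2M)$, and let $\lambda$ be the least power of two that is at least $\max\{\bar M/T,h^4\}$. Put
\[
d:=\Big\lfloor\log\Big(1+\frac{\log\bar M}{2\log\lambda}\Big)\Big\rfloor,\qquad
\tau_\ell:=\bar M\lambda^{1-2^\ell},\qquad
\cS:=\{\tau_1,\dots,\tau_d\}.
\]
Since $h\le(4L^2)^5$, we have $\log\lambda=O(\max\{\log(2M/T),\log L\})$. Therefore
\[
\frac{\log\bar M}{2\log\lambda}=\Omega\big(\min\{\rho,L/\log L\}\big)=\Omega(\sqrt\rho).
\]
For large $\rho$, this gives $d\ge\Lambda/3\ge1$. The definition of $d$ gives $T\ge\tau_1\ge\tau_d\ge\sqrt{\bar M}\ge\lambda\ge h$. Hence $\cS\subseteq\cT$ and $d\le L$.

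\emph{Near-disjointness.} Let $\sigma=\tau_\ell$ and $\tau=\tau_{\ell'}$, where $\ell<\ell'\le d$. Then
\[
\frac{M\tau}{\sigma^2}\le\frac{\bar M\tau_{\ell+1}}{\tau_\ell^2}=\frac1\lambda,\qquad
\frac{M}{\sigma\tau}\le\frac{\bar M}{\lambda\tau^2}\le\frac1\lambda.
\]
On the event of Lemma~\ref{lem:mut}, Lemma~\ref{lem:imit} thus gives $|X_\sigma\cap X_\tau|\le4Th^3/\lambda\le4T/h$. By Bonferroni's inequality and $2L^2\le h$,
\[
\sum_{\tau\in\cS}|X_\tau|\le T+\binom d2\frac{4T}h\le2T.
\]
Off that event, the sum is at most $dT$. Its expectation is therefore at most $2T+d$.

\emph{Payoff.} Let $t\in I\in\cI_\tau$. If $t\notin X_\tau$, then $A(a_t,y_I)\le v_I+2\gamma$. In any case, $A(a_t,y_I)\le v_I+2$. Summing over all $t$,
\[
\sum_{I\in\cI_\tau}|I|\,A(\bar a_I,y_I)\le\sum_{I\in\cI_\tau}|I|\,v_I+2\gamma T+2|X_\tau|.
\]
Combine this with \eqref{eq:sel} and average over $\tau\in\cS$. The total error is at most
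\[
14L\gamma T+\frac{2(2T+d)}d\le\frac{7T}L+\frac{4T}d+2.
\]
This is $O(T/\Lambda)$, because $d\ge\Lambda/3$ and $\Lambda\le\log(2+L)$. For the last claim, $a_t=j_t$ gives $A(\bar a_I,y_I)=A(y_I,y_I)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Proposition~\ref{prop:gen} with the fixed cover $U=(1,\dots,m)$.
\end{proof}

\subsubsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose first that $m$ is below an absolute constant. Relabel \BigNum uniformly at random, and let the opponent always play the largest number. The first round contributes regret at least $1/2$, and no round contributes negative regret. Since $T\le m$ and $\Lambda\ge1$, this suffices. From now on, $m$ is large.

\emph{The tree.} Let $N$ be the largest power of two not exceeding $\min\{T,m/32\}$. Let $\kappa$ be the largest power of two with $16\kappa N\le m$. Then $N\ge\max\{2,T/64\}$ and $\kappa\ge2$. Let $d\ge1$ be the least integer with $2^d\kappa^{2^d-1}\ge N$, and set
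\[
k_\ell:=2\kappa^{2^{\ell-1}}\quad(1\le\ell<d),\qquad k_d:=\frac N{k_1\cdots k_{d-1}}.
\]
Since $k_1\cdots k_{\ell-1}=2^{\ell-1}\kappa^{2^{\ell-1}-1}$, the number $k_d$ is an integer in $[2,2\kappa^{2^{d-1}}]$.

Give each node of depth $\ell-1$ exactly $k_\ell$ children. The tree has $N$ leaves and fewer than $2N$ nodes. A node of depth $\ell-1$ has $N_\ell=N/(k_1\cdots k_{\ell-1})$ leaves below it. We have $k_\ell N_\ell\le4\kappa N2^{-\ell}$, and so
\begin{equation}\label{eq:budget}
\sum_{\ell=1}^dk_\ell N_\ell\le m/4.
\end{equation}

Maximality of $\kappa$ gives $2m/T\le64\kappa$, so $\log(2m/T)\le7\log\kappa$. Minimality of $d$ gives $(2^{d-1}-1)\log\kappa\le\log T$. Together these imply $2^{d-1}\le1+7\log T/\log(2m/T)$, and hence
\begin{equation}\label{eq:depth}
d\le4+\Lambda(m,T)\le5\Lambda(m,T).
\end{equation}
Add dummies to obtain a tree game with $m$ actions. Relabel it by a uniformly random bijection $\pi$ from the labels $[m]$ to the nodes and dummies.

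\emph{The opponent.} The opponent makes a \emph{tour} of the leaves in increasing order, spending one round on each. If $z_t$ is its leaf in round $t$, it samples its action from $y^{z_t}$. Round $t$ is a \emph{hit} if the learner plays a node $v$ that is live at $z_t$. After a hit, the opponent skips all remaining leaves below the parent of $v$. The tour lasts $S\le N\le T$ rounds. Afterwards the opponent plays an equilibrium strategy, so later rounds contribute non-negative regret.

\emph{Hits are rare.} Fix the learner's random bits, the noise sequence, and the opponent's coins that choose the depth of its action in each round. The tour is then a function of $\pi$. Suppose that it is still running in round $t$. Its \emph{record} consists of $(z_s,i_s,j_s,r_s)_{s<t}$ and $z_t$. The record determines the label $i_t$. We claim that every node $v$ that is live at $z_t$ satisfies
\begin{equation}\label{eq:hit}
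\Pr\big(\pi(i_t)=v\mid\text{record}\big)\le2/m.
\end{equation}

Let $\pi$ produce the given record and satisfy $\pi(i_t)=v$. For $s<t$ we have $v\ge z_t>z_s$, so the opponent has not yet played $v$. Suppose that the learner played $v$ in a round $s<t$. Then $v$ was not live at $z_s$, since otherwise $z_t$, which lies below the parent of $v$, would have been skipped. By Lemma~\ref{lem:tree}, $v$ then earned the payoff of a dummy, and it caused no skip.

Now let $i'$ be the label of a dummy that the learner has not played before round $t$. There are at least $m-3N\ge m/2$ choices of $i'$. Let $\pi'$ be $\pi$ with the images of $i_t$ and $i'$ exchanged. By the previous paragraph and induction on the rounds, $\pi'$ produces the same record. The map $(\pi,i')\mapsto\pi'$ is injective, because $i'$ is the label of $v$ under $\pi'$. Counting the bijections that produce the record now gives \eqref{eq:hit}.

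At most $k_\ell$ nodes of depth $\ell$ are live at any leaf. So, given that the tour is running in round $t$, a hit at depth $\ell$ has probability at most $2k_\ell/m$.

\emph{Regret.} A hit at depth $\ell$ skips fewer than $N_\ell$ leaves. By \eqref{eq:budget},
\[
\E(N-S)\le\sum_{\ell=1}^dN\cdot\frac{2k_\ell}m\cdot N_\ell\le\frac N2.
\]
Also $k_\ell^2\le k_\ell N_\ell\le m/4$, so each round of the tour is a hit with probability at most $d/\sqrt m$. By \eqref{eq:depth}, $d=O(\log\log m)$, so this is at most $1/(48d)$ for large $m$.

The opponent's coin in round $t$ is independent of $(\pi,z_t,i_t)$. By Lemma~\ref{lem:tree}, the learner's expected payoff in that round, given that the tour is running, is at most
\[
-\frac1{12d}+2\cdot\frac1{48d}=-\frac1{24d}.
\]
The regret averaged over $\pi$ is therefore at least $\E S/(24d)\ge N/(48d)$. By \eqref{eq:depth} and $N\ge T/64$, this is $\Omega(T/\Lambda(m,T))$. Some fixed $\pi$ attains at least the average.
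\end{proof}

\subsubsection{Alternating Sides and Head-to-Head Play}

\begin{proof}[Proof of Corollary~\ref{cor:sides}]
Let $j_t$ be the opponent's column in round $2t-1$, and let $a_t$ be its row in round $2t$. Run two copies of \coemi. The first plays the odd rounds: it has payoff matrix $A$, faces $j_t$ and imitates $a_t$. The second plays the even rounds: it has payoff matrix $-A^T$, faces $a_t$ and imitates $j_t$.

Proposition~\ref{prop:gen} applies to both copies with $M=m$ and the same set $\cS$. On a block $I$, their benchmarks are $A(\bar a_I,y_I)$ and $(-A^T)(y_I,\bar a_I)=-A(\bar a_I,y_I)$. These cancel, which gives the upper bound.

In a symmetric game, exchanging sides has no effect. The lower bound therefore follows from Theorem~\ref{thm:main}(ii), with the opponent playing an equilibrium strategy after round $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:h2h}]
(i) \coemi draws at most $2LT/h\le T$ mutants. Each of its actions is a mutant or an earlier action of the opponent. By induction, every action played by either side is a mutant or one of the opponent's $B$ draws. Padding these with further independent draws gives a cover of kind (R) and length $2B$. The upper bound follows from Proposition~\ref{prop:gen}, since $\Lambda(2B,T)\ge\Lambda(B,T)/2$.

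For optimality, let $m=\lfloor B/(2\ln B)\rfloor\ge T$ and let $\mu$ be uniform. With probability at least $1-me^{-B/m}\ge1-1/B$, the opponent's draws include every action. It can then play as in Theorem~\ref{thm:main}(ii). The regret is at least $(1-1/B)cT/\Lambda(m,T)-T/B$, which is $\Omega(T/\Lambda(m,T))$ for large $B$.

It remains to check that $\Lambda(m,T)=O(\Lambda(B,T))$. Let $\rho=L/\log(2m/T)$. If $\rho\le1$, then $\Lambda(m,T)\le2$. Otherwise $T\ge\sqrt m$, so $\log(2B/T)\le\log(2m/T)+O(\log L)$. As in the proof of Proposition~\ref{prop:gen}, this gives $L/\log(2B/T)=\Omega(\sqrt\rho)$, and the claim follows.

(ii) If $m<4T$, list each action $\lceil T/m\rceil$ times. This is a cover of kind (F) with length in $[T,4T]$, and Proposition~\ref{prop:gen} gives the bound.

If $m\ge4T$, implement the opponent as follows. In each round it samples from its conditional distribution given the history. Whenever this calls for an unplayed action, it reads independent uniform draws until it finds one. This does not change the law of the play, because the opponent is unbiased.

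At most $2T$ actions are ever played, so each draw succeeds with conditional probability at least $1/2$. At most $T$ successes are needed. By Hoeffding's inequality, $4T$ draws suffice except with probability $e^{-T/2}$. The regret thus differs by at most $2Te^{-T/2}\le2$ from the regret against an opponent with budget $4T$. Now apply (i).
\end{proof}

\subsubsection{Transitive Games}

\begin{proof}[Proof of Theorem~\ref{thm:trans}]
Let $b_t^\tau$ be the highest action in the populations of scales at least $\tau$ that are current in round $t$. It is constant on each $\tau$-block. The strategy $x_t^\tau$ is supported on those populations, so transitivity gives
\[
\delta_t^\tau:=A(b_t^\tau,j_t)-A(x_t^\tau,j_t)\ge0.
\]
Set $\delta_t^{2\bar\tau}:=0$. On a $\tau$-block $I$, either $b_t^\tau\in P_I$ or $b_t^\tau=b_t^{2\tau}$. Compare with the member $b_t^\tau$ in the first case, and with the elder in the second. In both cases,
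\[
\sum_{t\in I}\delta_t^\tau\le D_I+\sum_{t\in I}\delta_t^{2\tau}.
\]
By Lemma~\ref{lem:sel}, $\E\sum_t\delta_t^h\le10L\gamma T$.

Call round $t$ \emph{bad} if $j_t\succ b_t^h$. In every other round, $A(b_t^h,j_t)\ge A(j_t,j_t)=0$. By \eqref{eq:trial}, the regret is at most $12L\gamma T$ plus the expected number of bad rounds.

There are at most two $\bar\tau$-blocks. Each has $K\ge T/(2h)$ mutants, and the expected number of actions above all of them is $\sum_{k=1}^m(1-k/m)^K\le m/K\le2hm/T$. Only such an action $a$ can cause a bad round in that block.

Let $t$ be the last bad round of the block with $j_t=a$. Then $a$ is in none of the populations that are current at $t$. So, for each scale $\tau<\bar\tau$, the opponent played $a$ fewer than $2h$ times in the part of the current $2\tau$-block that precedes the current $\tau$-block. These parts, together with the current $h$-block, cover the $\bar\tau$-block up to round $t$. Hence $a$ causes at most $2hL$ bad rounds there. The expected total is at most $2\cdot(2hm/T)\cdot2hL=8Lh^2m/T$.

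For the last statement, take the largest power of $1/2$ not exceeding $\eps/(24L)$ as $\gamma$. The first term is then at most $\eps T/2$. Since $h^2\le(48L/\eps)^{10}$, so is the second term under the stated condition on $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
(i) Relabel uniformly at random, and let the opponent play the $T$ largest numbers in increasing order. Consider a fictitious run with the same random bits and noise, in which every payoff before noise is $-1$. In that run, $i_t$ depends on the labelling only through $j_1,\dots,j_{t-1}$. It is therefore among the $T-t+1$ largest numbers with probability at most $(T-t+1)/(m-t+1)\le T/m$.

With probability at least $1-T^2/m$, this happens in no round. The real run then coincides with the fictitious one, and the learner loses all $T$ rounds. Otherwise it wins at most $T$.

(ii) Let the opponent always play the largest number. The learner's new actions form a uniform sample without replacement, so it has played that number by round $T$ with probability at most $T/m$. It loses every round until then and never wins.

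(iii) Assign the smallest numbers to the fixed set, and let the opponent play the $T$ largest numbers in increasing order. In each round, every action available to the learner is smaller than the opponent's.
\end{proof}

\end{document}
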